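\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}[1]{\overline{#1}}

\begin{document}

\title{From polynomial constraints to matrix interpretations:\\
which coefficients can bigger matrices replace?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix interpretations prove termination of rewriting with natural, rational or
real coefficients. Lucas asked whether bigger matrices can make up for a smaller
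set of coefficients. We answer this question for every pair of semirings of
nonnegative reals, in the setting where the new interpretations may be compared
through arbitrary nonnegative linear valuations and combined lexicographically.
The key is a universality theorem. Let $\Phi$ be a finite system of weak integer
polynomial inequalities whose variables are confined to a positive compact
interval. We construct a string rewriting system which has such a proof over a
semiring $T$ if and only if $\Phi$ has a solution in spectral radii of matrices
over $T$. Each solution $\beta$ gives an ordinary one-step proof of dimension $8$
over $\N[\beta]$. It follows that a positive algebraic coefficient can always be
replaced by matrices over $T$ exactly when it is such a spectral radius. In
particular, irrational coefficients are indispensable for string rewriting,
whatever the dimension and the number of proof steps, and no finite set of
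coefficients suffices. We also determine, up to a constant factor, the worst-case
trade-off between dimension and size of natural entries in this setting. Finally,
using a recent theorem of Bhargava and Burungale, we show that it is undecidable
whether a given proof over the real algebraic numbers can be replaced by one over
the rationals.
\end{abstract}

\section{Introduction}

A termination tool which looks for a \emph{matrix interpretation}
\cite{EWZ08,HW06} solves arithmetic constraints on the entries of unknown
matrices. Before it starts, it has to choose a dimension and a set of admissible
coefficients. Natural numbers were used first, and rational and real numbers came
later \cite{ALN09,GW09}. Lucas \cite{Luc10} observed that the two choices
interact.

\begin{example}\label{ExLucas}
For the term rewriting system (TRS)
\[
f(f(x))\to f(g(f(x)))\qquad\qquad f(g(f(x)))\to x
\]
there is a proof with dependency pairs \cite{AG00} in which $g$ has the
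coefficient $\frac12$. In \cite{Luc10} this proof is turned into one over $\N$ of
dimension $2$, where the matrix
$\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ takes the place of
$\frac12$.
\end{example}

To study such replacements, Lucas compared matrices through a linear
\emph{valuation} rather than entry by entry. He asked whether rational
coefficients can always be avoided, and how dimension trades against the size of
the entries. The first question makes sense for any two sets of coefficients:
\emph{when can every proof over $S$ be replaced by a proof with bigger matrices
over $T$?} The answer depends on the arithmetic of the coefficients.

\begin{example}\label{ExGolden}
Let $\varphi=(1+\sqrt5)/2$. We shall see that every ordinary proof with entries
in $\N[\varphi]$ can be replaced by one with natural matrices and a rational
valuation. On the other hand, some string rewriting system (SRS) has an ordinary
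proof with entries in $\N[1/\varphi]$ and no proof with rational matrices and
rational valuations. This remains true with any dimension, any number of rule
removal steps, and negative entries.
\end{example}

The closest earlier result is due to Neurauter and Middeldorp \cite{NM12}, who
separated matrix interpretations over the naturals, the rationals and the reals.
Their separations concern term rewriting and the entrywise comparison of matrices,
so they do not exclude a replacement which changes the ordering, as Lucas's does.
For string rewriting, Gebhardt and Waldmann \cite{GW09} arranged matrix proofs in
a hierarchy by semiring, dimension and number of steps, and proved it infinite in
the last two parameters. For polynomial interpretations, separations were obtained
in \cite{Luc06,NM14}; the idea of imposing equations on coefficients by means of
rewrite rules goes back at least to \cite{Luc06}. Yolcu, Aaronson and Heule
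\cite{YAH23} used the growth of linear recurrence sequences to exclude natural
matrix interpretations of all dimensions for a Collatz system. Our lower bound
also looks only at the values of words.

In this paper we settle the question for all $S$ and $T$, for a notion of proof
which we call a \emph{matrix ranking}. It allows any dimension, any nonnegative
linear valuations and any lexicographic combination.
In Section~\ref{SecNumbers} we introduce the set $\cl T$ of spectral radii of
matrices over $T$.
In Section~\ref{SecTransform} we define matrix rankings and show that coefficients
from $\cl T$ can be replaced by matrices over $T$.
In Section~\ref{SecEncoding} we translate each bounded system $\Phi$ of weak
polynomial inequalities into an SRS $\cR_\Phi$, in such a way that every solution
of $\Phi$ gives an ordinary matrix proof of dimension $8$.
Section~\ref{SecRecover} contains the main argument: every matrix ranking of
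$\cR_\Phi$ has a solution of $\Phi$ among the spectral radii of its submatrices.
Section~\ref{SecDomains} derives the universality theorem
(Theorem~\ref{ThUniversal}), the classification of coefficient domains
(Theorem~\ref{ThClassification}), and their consequences.
Section~\ref{SecConclusions} concludes.

\section{Numbers as spectral radii}\label{SecNumbers}

A \emph{domain} is a subset $T\subseteq\R_{\ge0}$ which contains $0$ and $1$ and
is closed under sums and products. The domain generated by a tuple or set $\beta$
is written $\N[\beta]$. For a subring $D\subseteq\R$ we put
$D_{\ge0}=D\cap\R_{\ge0}$.

We use two facts from Perron--Frobenius theory \cite[Chapter~8]{Mey00}. The
spectral radius of a nonnegative square matrix is one of its eigenvalues. If it is
positive, then some principal submatrix has a strictly positive eigenvector for
this eigenvalue.

\begin{definition}[Spectral closure]
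The \emph{spectral closure} $\cl T$ of a domain $T$ is the set of spectral radii
of square matrices with entries in $T$.
\end{definition}

The eigenvalues of $A\otimes A'$ and of $A\otimes I+I\otimes A'$ are the products
and the sums of those of $A$ and $A'$. Hence $\cl T$ is a domain, and it
contains~$T$.

\begin{example}
By Lind's theorem \cite{Lin84}, a positive real belongs to $\cl\N$ if and only if
one of its positive integer powers is a \emph{Perron number}, that is, an
algebraic integer $\ge1$ which exceeds the moduli of its other conjugates. For
instance, $\varphi$ is the spectral radius of
$\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$.
\end{example}

\begin{proposition}\label{PropModule}
Let $\Gamma\subseteq\cl T$ and $\Delta\subseteq\R_{\ge0}$ be finite. There are
positive reals $v_1,\dots,v_m$ such that $M=Tv_1+\dots+Tv_m$ contains
$\Delta\cup\{1\}$ and $\gamma M\subseteq M$ for all $\gamma\in\Gamma$.
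\end{proposition}

\begin{proof}
For each nonzero $\gamma\in\Gamma$, take a positive eigenvector with eigenvalue
$\gamma$ of a matrix over $T$, scaled so that its first entry is $1$. Multiplying
any of its entries by $\gamma$ gives a $T$-linear combination of its entries. Let
the $v_j$ be all products of one nonzero element of $\Delta\cup\{1\}$ and one
entry from each of these eigenvectors.
\end{proof}

\begin{proposition}\label{PropRing}
Let $D$ be a subring of $\R$ with field of fractions $K$, and let
$\gamma\in\cl{D_{\ge0}}$. Then $\gamma$ is integral over $D$, and its conjugates
over $K$ have modulus at most $\gamma$. If $D$ is integrally closed in $K$ and
$N-\gamma\in\cl{D_{\ge0}}$ for some $N\in\N$, then $\gamma\in D$.
\end{proposition}

\begin{proof}
Take a matrix over $D_{\ge0}$ with spectral radius $\gamma$. Its characteristic
polynomial is monic over $D$ and vanishes at $\gamma$, hence at all conjugates
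$\gamma'$ of $\gamma$. This proves the first claim. Under the further hypotheses,
$|\gamma'|\le\gamma$ and $|N-\gamma'|\le N-\gamma$. These two discs meet only in
$\gamma$. So $\gamma\in K$, and therefore $\gamma\in D$.
\end{proof}

\section{Transforming matrix interpretations}\label{SecTransform}

\subsection{Standard proofs and matrix rankings}

All rewrite systems are finite. A word $f_1\cdots f_m$ is identified with the term
$f_1(\cdots f_m(x)\cdots)$, and $\eps$ is the empty word. A \emph{matrix
interpretation} of dimension $n$ over $T$ assigns to each $k$-ary symbol $f$ a
function
\[
[f](x_1,\dots,x_k)=F_1x_1+\dots+F_kx_k+F_0,
\qquad F_1,\dots,F_k\in T^{n\times n},\quad F_0\in T^n .
\]
It is \emph{monotone} if $(F_i)_{11}\ge1$ for all $f$ and all $i\ge1$. For a rule
$l\to r$, write $[l]-[r]=\sum_{i\ge1}D_ix_i+D_0$. The rule is \emph{weakly
oriented} if all entries of $D_0,D_1,\dots$ are nonnegative, and \emph{strictly
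oriented} if moreover $(D_0)_1>0$.

\begin{definition}[Standard proof \cite{ALN09,EWZ08}]
A \emph{standard proof} over $T$ for a TRS is a monotone matrix interpretation
over $T$ which strictly orients all its rules.
\end{definition}

The second notion of proof is much more liberal. It keeps the valuations of
\cite{Luc10} and drops every condition on the matrices of the individual rules.

\begin{definition}[Matrix ranking]\label{DefRanking}
A \emph{valued interpretation} over $T$ consists of a matrix interpretation over
$T$, a vector $\zeta$ which is assigned to all variables, and a linear form
$\rho$, the \emph{valuation}. The entries of $\zeta$ and $\rho$ are arbitrary
nonnegative reals. The \emph{value} of a term $p$ is $w(p)=\rho([p])$.

Let $w_1,\dots,w_m$ be the value functions of valued interpretations over $T$. A
rewrite step $p\to q$ is \emph{decreasing} if, for some $j$,
\[
w_j(p)\ge w_j(q)+1\qquad\text{and}\qquad w_i(p)\ge w_i(q)\ \text{ for all } i<j .
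\]
It is \emph{non-increasing} if it is decreasing or $w_i(p)\ge w_i(q)$ for all $i$.
The tuple is a \emph{matrix ranking} over $T$, of \emph{length} $m$, if all
rewrite steps are decreasing.

In the \emph{signed} variants of these notions, the entries of the interpretation,
of $\zeta$ and of $\rho$ are arbitrary reals, provided that all values are
nonnegative.
\end{definition}

A matrix ranking, signed or not, proves termination. A standard proof gives a
ranking of length one: take $\zeta=0$ and let $\rho$ be a multiple of the first
coordinate. In the same way, a proof which removes rules in $m$ rounds by monotone
matrix interpretations gives a ranking of length $m$. Other orderings on vectors
are covered as soon as a linear form witnesses their weak and strict decreases.
For strings, the signed value functions are exactly the nonnegative functions
computed by real-weighted automata.

\subsection{Replacing entries by blocks}

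The next proof combines the block substitution of \cite{Luc10} with the usual
construction of a weighted automaton from a stable finitely generated module
\cite[Chapter~1]{BR11}.

\begin{proposition}\label{PropSimulation}
If a TRS has a standard proof over $\cl T$, then it has a matrix ranking over $T$
of length one, with $\zeta=0$ and with a valuation over the field $K$ generated
by~$T$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the set of entries of the standard proof. Let $\Delta$ be the set
of entries of $D_0,D_1,\dots$ for all rules, and let $\delta>0$ be a lower bound
for the numbers $(D_0)_1$. Take the row $v=(v_1,\dots,v_m)$ and the set $M$ from
Proposition~\ref{PropModule}. Assign the zero vector to all variables, so that the
interpretation of every term has entries in $\N[\Gamma]$. For a rewrite step
$p\to q$ we have
\[
[p]-[q]=G\,\Big(\sum_{i\ge1}D_i[p_i]+D_0\Big),
\]
where the $p_i$ are terms and $G$ is a product of matrices of the interpretation.
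Hence $[p]_1-[q]_1$ belongs to $M$. It is at least $\delta$, since $G_{11}\ge1$.

There is a $K$-linear map $\theta:Kv_1+\dots+Kv_m\to K$ with
$\theta(v_j)>v_j/\delta$ for all $j$. To obtain it, start from
$x\mapsto2x/\delta$ and move its values on a $K$-basis to nearby rationals. Then
$\theta(x)\ge x/\delta$ for all $x\in M$.

For $\gamma\in\Gamma$ we have $\gamma M\subseteq M$ and $\gamma\in M$. So there
are $\mu(\gamma)\in T^{m\times m}$ and $\nu(\gamma)\in T^m$ with
\begin{equation}\label{EqBlocks}
v\,\mu(\gamma)=\gamma\,v,\qquad v\,\nu(\gamma)=\gamma .
\end{equation}
Replace each matrix entry $\gamma$ by the block $\mu(\gamma)$, and each entry
$\gamma$ of a constant vector by $\nu(\gamma)$. By induction on $p$, the $i$-th
block $y_i\in T^m$ of the new interpretation of $p$ satisfies $vy_i=[p]_i$. The
valuation $\rho(y)=\sum_j\theta(v_j)(y_1)_j$ gives $w(p)=\theta([p]_1)$. Thus
$w(p)-w(q)\ge1$ for every step $p\to q$.
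\end{proof}

The same substitution gives a version of Lucas's reduction to small entries.

\begin{proposition}\label{PropSmall}
Let $N,b\ge1$ be integers. A valued interpretation over $\N$ of dimension $n$ with
matrix and constant vector entries at most $N$ has the same value function as one
of dimension $n\lceil N/b\rceil$ with such entries at most $b$.
\end{proposition}

\begin{proof}
Let $v=(1,\dots,1)$ have length $\lceil N/b\rceil$. For an entry $\gamma$, let
$\nu(\gamma)$ be a column over $\{0,\dots,b\}$ with sum $\gamma$, and let all
columns of $\mu(\gamma)$ equal $\nu(\gamma)$. Then (\ref{EqBlocks}) holds. Replace
each entry of $\zeta$ by a nonnegative column with that sum, and use the valuation
$\rho(vy_1,\dots,vy_n)$.
\end{proof}

\section{Representation of constraints by rewrite rules}\label{SecEncoding}

\begin{definition}[Constraint systems]
A \emph{constraint system} $\Phi$ is a finite set of inequalities $P\ge Q$ or
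$P>Q$ with $P,Q\in\N[X_1,\dots,X_s]$. Solutions are taken in $\R_{\ge0}^s$, and an
equation stands for two inequalities. The system is \emph{bounded} if all its
inequalities are weak and, for some integer $B\ge2$, it contains $B\ge X_i$ and
$BX_i\ge1$ for all $i$.
\end{definition}

\begin{remark}\label{RemBounded}
Let $\beta$ be a solution of an arbitrary constraint system $\Phi$. Substitute $0$
for the variables which vanish at $\beta$. For a large integer $B$, replace each
$P>Q$ by $BP\ge BQ+1$, and add the bounds. The result is a bounded system which is
solved by the nonzero entries of $\beta$. Each of its solutions, padded with
zeros, solves $\Phi$.
\end{remark}

\subsection{The rewrite system}

Fix a bounded system $\Phi$. After adding $1$ to both sides where necessary, we
may assume that no side of an inequality is zero. Let $\deg\Phi$ be the maximum of
$1$ and the degrees in $\Phi$, and put $C=B^{2\deg\Phi}$. We use an extra variable
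$X_0$, which stands for the number $2$. Let $\cM$ be the set of monomials in
$X_0,\dots,X_s$ of degree at most $\deg\Phi$.

The alphabet $\Sigma$ consists of \emph{tokens} $a_\sigma$ for $\sigma\in\cM$ and
\emph{scalers} $t_0,\dots,t_s$. The token of the monomial $1$ is written $a$. For
a polynomial $P$ in $\Phi$, let $\langle P\rangle$ be a word of tokens in which
$a_\sigma$ occurs as often as the coefficient of $\sigma$ in $P$ says. For any
monomial $\sigma=X_0^{m_0}\cdots X_s^{m_s}$ we put
$t^\sigma=t_0^{m_0}\cdots t_s^{m_s}$. There are four more letters, $c$, $d$, $e$
and $z$.

\begin{definition}\label{DefSystem}
The set $\cE$ of \emph{exchange rules} consists of the following rules, for all
$\sigma,\tau\in\cM$ and $0\le i,j\le s$. A double arrow stands for two rules.
\[
\begin{array}{l@{\qquad}l}
a_\sigma a_\tau\to a_\tau a_\sigma & t_it_j\to t_jt_i\\[2pt]
t_ia_\sigma\leftrightarrow a_{X_i\sigma}t_i\quad\text{if }X_i\sigma\in\cM
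  & t_iz\leftrightarrow z\\[2pt]
a_\sigma^{\,C}\to a_\tau & a_\sigma\to\eps\\[2pt]
\langle P\rangle\to\langle Q\rangle\quad\text{if $P\ge Q$ is in $\Phi$}
  & a_{X_0}\to aa
\end{array}
\]
The SRS $\cR_\Phi$ consists of the rules
\begin{align}
e\,a&\to e\,d \tag{R1}\\
d\,a&\to a\,d\,c \tag{R2}\\
d&\to\eps \tag{R3}\\
c\,x&\to x\,c\qquad\text{for }x\in\Sigma \tag{R4}\\
c\,l&\to r\qquad\quad\text{for }l\to r\text{ in }\cE. \tag{R5}
\end{align}
\end{definition}

The token $a_\sigma$ adds the amount $\sigma$, and $t_i$ multiplies everything to
its right by $X_i$. The exchange rules do not terminate. In $\cR_\Phi$ each
exchange consumes a letter $c$, and these letters are obtained by giving up a
token next to $e$.

\begin{example}\label{ExSystem}
The system $X_1^2+X_1=1$ with $B=2$ has the unique solution $1/\varphi$. Its
exchange rules include $t_1a\leftrightarrow a_{X_1}t_1$,
$\;t_1a_{X_1}\leftrightarrow a_{X_1^2}t_1$ and
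$a_{X_1^2}a_{X_1}\leftrightarrow a$.
\end{example}

The set $\Sigma^*z$ is closed under $\cE$-steps. For $p,q\in\Sigma^*$ we write
$p\Rightarrow q$ if $pz\to_\cE^*qz$, and $p\Leftrightarrow q$ if also
$q\Rightarrow p$. These relations are preserved by adding a common prefix. From
now on, an arrow $\to$ without subscript refers to $\cR_\Phi$. We put
\[
\pi_n=e\,a^nz .
\]
Item (3) below is the point of the construction. A sequence of exchanges costs one
token, however long it is, provided that enough tokens are present.

\begin{proposition}\label{PropDerivations}
Let $p,q\in\Sigma^*$.
\begin{enumerate}
\item If $p$ has $m$ scalers and $N$ tokens, then
$a^{C^{m+1}N}\Rightarrow p\Rightarrow\eps$.
\item $a_\tau^N\Leftrightarrow t^\tau a^N$ for all $\tau\in\cM$ and $N\in\N$.
\item If $p\Rightarrow q$ in at most $J$ steps, then
$e\,a^{n+1}pz\to^+e\,a^nqz$ for all $n\ge J$.
\item $\pi_{n+1}\to^+\pi_n$ for all $n$, and every word $e\,a^npz$ is reachable
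from some $\pi_{n'}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(2) Create $t^\tau$ in front of $z$ and move it to the left through the tokens.
All these steps are reversible.

(1) To obtain $p\Rightarrow\eps$, erase the tokens and then the scalers. The other
claim is proved by induction on $p$, the empty word being trivial. If
$p=a_\tau p'$, then
$a^{C^{m+1}N}\Rightarrow a^{C^{m+1}}p'\Rightarrow a^Cp'\Rightarrow p$. If
$p=t_ip'$, then
$a^{C^{m+1}N}\Rightarrow a_{X_i}^{C^mN}\Rightarrow t_ia^{C^mN}\Rightarrow p$.

(3) Rule (R1) gives $e\,d\,a^npz$. If $pz\to_\cE p'z$ and $n\ge1$, then
\[
d\,a^npz\to a\,d\,c\,a^{n-1}pz\to^+a\,d\,a^{n-1}p'z
\]
by (R2), (R4) and (R5). Do this for each exchange, and then apply (R3).

(4) By (3) with $p=q$ and $J=0$, the exponent of $a$ can always be lowered. By (1)
and (3), the word $e\,a^npz$ is reachable for all large $n$, hence for all $n$.
\end{proof}

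\subsection{From solutions to standard proofs}

\begin{theorem}\label{ThUpper}
If $\beta$ is a solution of a bounded system $\Phi$, then $\cR_\Phi$ has a
standard proof of dimension $8$ over $\N[\beta]$.
\end{theorem}

\begin{proof}
Put $\beta_0=2$ and define affine functions of one variable $V$ by
\begin{equation}\label{EqAffine}
\alpha_{a_\sigma}(V)=V+\sigma(\beta),\qquad
\alpha_{t_i}(V)=\beta_iV,\qquad \alpha_z(V)=0 .
\end{equation}
Extend $\alpha$ to words by composition. For each exchange rule $l\to r$, the
difference $\alpha_l-\alpha_r$ is a nonnegative constant. For
$a_\sigma^C\to a_\tau$ this holds because
$C\sigma(\beta)\ge B^{\deg\Phi}\ge\tau(\beta)$, and the other cases are immediate.

Let $H\ge1$ be an integer which bounds the lengths of the right-hand sides in
$\cE$. We first interpret the letters by polynomial maps in three variables:
\begin{align*}
[x](U,L,V)&=(U,\ L+1,\ \alpha_x(V))\qquad\text{for }x\in\Sigma\cup\{z\},\\
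[c](U,L,V)&=(U+L+1,\ L+H,\ V),\\
[d](U,L,V)&=(U+LV+HV^2+1,\ L+HV,\ V),\\
[e](U,L,V)&=(U+LV^2+HV^4,\ 0,\ 0).
\end{align*}
The differences between the left-hand and right-hand sides are
\[
\begin{array}{ll}
\text{(R1)} & \big(LV+L+V^2+2V+H(3V^3+5V^2+4V+1),\ 0,\ 0\big),\\[2pt]
\text{(R2)} & (V+HV+H,\ 0,\ 0),\\[2pt]
\text{(R3)} & (LV+HV^2+1,\ HV,\ 0),\\[2pt]
\text{(R4)} & (1,\ 0,\ 0),\\[2pt]
\text{(R5)} & (L+|l|+1,\ |l|+H-|r|,\ \alpha_l-\alpha_r).
\end{array}
\]
All coefficients are nonnegative, and each first component has a positive constant
term.

Now let $Y=(U,L,LV,LV^2,V,V^2,V^3,V^4)^{\mathsf T}$. For each letter $x$ we have
$Y\circ[x]=FY+F_0$, where $F$ and $F_0$ have entries in $\N[\beta]$ and
$F_{11}=1$. This defines a monotone matrix interpretation of dimension $8$. The
entries of $Y$ and the constant $1$ are linearly independent, so the matrix and
the vector of a word $p$ consist of the coefficients of $Y\circ[p]$.
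Coefficientwise inequalities between polynomials with nonnegative coefficients are
preserved by products. Hence all rules are strictly oriented.
\end{proof}

\section{Recovering solutions from matrix rankings}\label{SecRecover}

We prove a converse of Theorem~\ref{ThUpper}. It needs less than a complete
termination proof.

\begin{definition}[Progress]
Let $G(n)$ be the set of rewrite steps which occur in some derivation
$\pi_{n'}\to^*\pi_n$ with $n'\ge n$. A tuple of signed valued interpretations
\emph{makes progress} on $\cR_\Phi$ if all steps in $G(0)$ are non-increasing and
every $G(n)$ contains a decreasing step.
\end{definition}

By Proposition~\ref{PropDerivations}(4), $G(n)$ is nonempty and contains $G(n+1)$.
So every matrix ranking of $\cR_\Phi$, signed or not, makes progress.

For a letter $x$ with $[x](y)=Fy+F_0$, we call
$M_x=\left(\begin{smallmatrix}F&F_0\\0&1\end{smallmatrix}\right)$ the
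\emph{extended matrix} of $x$. For a word $p$, let $M_p$ be the product of the
extended matrices of its letters.

\begin{theorem}\label{ThLower}
Let $\Phi$ be bounded, and let a tuple of signed valued interpretations make
progress on $\cR_\Phi$. There are a solution $\beta$ of $\Phi$ and an
interpretation in the tuple with the following properties.
\begin{enumerate}
\item Each $\beta_i$ is an eigenvalue of $M_{t_i}$.
\item If all entries of the interpretation, of $\zeta$ and of $\rho$ are
nonnegative, then each $\beta_i$ is the spectral radius of a principal submatrix
of $M_{t_i}$.
\item If all these entries lie in a field $K\subseteq\R$, then all conjugates of
$\beta_1$ over $K$ have modulus at most $\beta_1$.
\end{enumerate}
\end{theorem}

The plan is as follows. The value of $e\,a^npz$ turns out to grow polynomially in
$n$, with a leading term which does not depend on $p$. The \emph{second}
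coefficient tells how many tokens $p$ is worth. Any sequence of exchanges raises
this worth by at most $1$, and the error vanishes when we pass to large
quantities. What remains is a linear form which respects $\Phi$, and its dominant
eigenvalues form a solution.

\subsection{Use of polynomial parts}

A real linear recurrence sequence, \emph{recurrent} for short, has a unique
expansion $f(n)=\sum_\omega f_\omega(n)\,\omega^n$ valid for large $n$. Here
$\omega$ ranges over the nonzero complex numbers and the $f_\omega$ are
polynomials, almost all zero. We call $\Pi f=f_1$ the \emph{polynomial part} of
$f$. The map $\Pi$ is linear, commutes with shifts of the argument, and fixes
polynomials. We apply it to vectors entrywise.

If $f(n)=xA^ny$, where the row $x$, the matrix $A$ and the column $y$ have entries
in a field $K$, then $\Pi f$ has coefficients in $K$. Indeed, the projection onto
the generalized eigenspace of $A$ for the eigenvalue $1$ is a polynomial in $A$
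over~$K$.

We call $f$ \emph{tame} if $f_\omega=0$ whenever $|\omega|>1$. This is equivalent
to $\limsup|f(n)|^{1/n}\le1$, and also to $f$ being polynomially bounded. The
first item below is a standard fact. The zero polynomial has degree $-\infty$.

\begin{proposition}\label{PropParts}\leavevmode
\begin{enumerate}
\item Let $f$ be tame and eventually nonnegative. Then $\Pi f$ is eventually
nonnegative, and $\deg f_\omega\le\deg\Pi f$ whenever $|\omega|=1$. In particular,
$\Pi$ preserves eventual inequalities between tame sequences.
\item Let $g$ be recurrent, with $g(N)=O(N)$ and $g(N+1)\ge g(N)-1$ for all $N$.
Then $g(N)=\lambda N+O(1)$, where $\lambda$ is the coefficient of $N$ in $\Pi g$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) We may assume that $f_\omega\ne0$ for some $\omega$ of modulus $1$. Let $j$ be
the largest degree of these polynomials, and let $c_\omega$ be the coefficient of
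$n^j$ in $f_\omega$. Then
$f(n)/n^j=\sum_{|\omega|=1}c_\omega\omega^n+o(1)$. So $c_\omega$ is the Ces\`aro
limit of $\omega^{-n}f(n)/n^j$. Since $f$ is eventually nonnegative,
$|c_\omega|\le c_1$. Hence $c_1>0$.

(2) By (1), $\Pi g$ has degree at most $1$. The nonnegative tame sequence
$f(N)=g(N+1)-g(N)+1$ therefore has a constant polynomial part. Let $|\omega|=1$
and $\omega\ne1$. The polynomial $f_\omega(N)=\omega g_\omega(N+1)-g_\omega(N)$
has the same degree as $g_\omega$, so $g_\omega$ is constant by (1).
\end{proof}

\subsection{From linear forms to points}

The next proposition iterates Pringsheim's argument on power series with positive
coefficients. The matrices in it need not commute.

\begin{proposition}\label{PropPoint}
Let $\Psi\subseteq\R[X_1,\dots,X_s]$ contain $B-X_i$ and $BX_i-1$ for all $i$. Let
$\ell$ be a linear form on $\R[X_1,\dots,X_s]$ given by
\[
\ell(X_1^{m_1}\cdots X_s^{m_s})=x\,A_1^{m_1}\cdots A_s^{m_s}\,y
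\]
for a real row $x$, real square matrices $A_i$ and a real column $y$. Assume that
$\ell(1)=1$ and that $\ell(\sigma\psi)\ge0$ for all monomials $\sigma$ and all
$\psi\in\Psi$. Then there is $\beta\in\R^s$ with $\psi(\beta)\ge0$ for all
$\psi\in\Psi$, such that:
\begin{enumerate}
\item each $\beta_i$ is an eigenvalue of $A_i$;
\item if $x$, $y$ and all $A_i$ are nonnegative, then each $\beta_i$ is the
spectral radius of a principal submatrix of $A_i$;
\item if $x$, $y$ and $A_1$ have entries in a field $K$, then all conjugates of
$\beta_1$ over $K$ have modulus at most $\beta_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $s$. If $s=0$, then $\psi=\ell(\psi)\ge0$ for all
$\psi\in\Psi$. Let $s\ge1$. For every monomial $\sigma$ we have
\begin{equation}\label{EqBox}
\ell(\sigma)/B\le\ell(X_i\sigma)\le B\,\ell(\sigma),
\end{equation}
and hence $\ell(\sigma)>0$. For any polynomial $\psi$, the series
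\[
Z_\psi(\xi)=\sum_{m\ge0}\ell(X_1^m\psi)\,\xi^m
\]
is a rational function, and $Z_1(\xi)=x(I-\xi A_1)^{-1}y$. By (\ref{EqBox}), the
radius of convergence of $Z_1$ is positive and finite. Call it $1/\beta_1$. There
is a pole on the circle of convergence, and $|Z_1(\xi)|\le Z_1(|\xi|)$ inside the
circle. Hence $Z_1(\xi)\to\infty$ as $\xi\uparrow1/\beta_1$. So $1/\beta_1$ is a
pole of least modulus, and $\beta_1$ is an eigenvalue of $A_1$. The poles of an
element of $K(\xi)$ are closed under conjugation over $K$, which gives (3).

In the nonnegative case, consider the indices which lie on a path from the support
of $x$ to the support of $y$ in the graph of $A_1$. Let $A'$ be the principal
submatrix on these indices. Only they contribute to $xA_1^my$, so $\beta_1$ is at
most the spectral radius of $A'$. For two such indices $i,j$, choose $m',m''$ with
$(xA_1^{m'})_i>0$ and $(A_1^{m''}y)_j>0$. Then
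$((A')^m)_{ij}=O(xA_1^{m'+m+m''}y)$, which gives the opposite inequality.

It remains to eliminate $X_1$. By (\ref{EqBox}),
$|\ell(X_1^m\psi)|=O(\ell(X_1^m))$ for each fixed polynomial $\psi$. So the
rational function $Z_\psi/Z_1$ is bounded on $[0,1/\beta_1)$, and
\[
\ell'(\psi)=\lim_{\xi\uparrow1/\beta_1}Z_\psi(\xi)/Z_1(\xi)
\]
exists. The form $\ell'$ is linear, $\ell'(1)=1$, and $\ell'(\sigma\psi)\ge0$ for
all monomials $\sigma$ and all $\psi\in\Psi$. From
$Z_\psi=\ell(\psi)+\xi Z_{X_1\psi}$ and $Z_1\to\infty$ we get
$\ell'(X_1\psi)=\beta_1\ell'(\psi)$ for all $\psi$. Thus $\ell'$ does not change
when $\beta_1$ is substituted for $X_1$ in its argument.

Consider the functions
\[
X_2^{m_2}\cdots X_s^{m_s}\longmapsto x'A_2^{m_2}\cdots A_s^{m_s}y .
\]
As $x'$ ranges over all rows, they form a finite-dimensional space. As $x'$ ranges
over the nonnegative rows, they form a finitely generated cone. Both sets are
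closed under pointwise limits. On these monomials, $\ell'$ is obtained from the
functions with $x'=xA_1^m$ by nonnegative linear combinations and pointwise
limits. So it has the displayed form, with $x'\ge0$ in the nonnegative case. The
induction hypothesis, applied to $\ell'$ and
$\{\psi(\beta_1,X_2,\dots,X_s)\mid\psi\in\Psi\}$, yields $\beta_2,\dots,\beta_s$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThLower}}

Let $w_1,\dots,w_m$ be the value functions of the tuple.

\paragraph{Step 1: choosing one interpretation.}
Call $j\in\{1,\dots,m+1\}$ \emph{exposed} if there is $n_0$ such that
$0\le w_i(p)-w_i(q)<1$ for all $i<j$ and all steps $p\to q$ in $G(n_0)$. The index
$1$ is exposed. The index $m+1$ is not, because every $G(n_0)$ contains a
decreasing step. Choose an exposed $j$, with witness $n_0$, such that $j+1$ is not
exposed, and put $w=w_j$.

Each step in $G(n_0)$ is non-increasing, and no component before $w$ drops by $1$
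in it. So it does not increase $w$. In other words,
\begin{equation}\label{EqMonotone}
w(p)\ge w(q)\qquad\text{whenever }
\pi_n\to^*p\to^*q\to^*\pi_{n_0}\text{ for some }n .
\end{equation}
In particular, $f(n)=w(\pi_n)$ is nondecreasing for $n\ge n_0$.

Suppose that $f$ were bounded. Choose $n_1\ge n_0$ with
$f(n_1)>\sup_{n\ge n_0}f(n)-1$. By (\ref{EqMonotone}), every step in $G(n_1)$
would lower $w$ by an amount in $[0,1)$. Then $j+1$ would be exposed. Hence $f$ is
unbounded.

From now on all matrices belong to the $j$-th interpretation. Put $A=M_a$,
$\iota=(\rho,0)M_e$ and $\eta=M_z\binom{\zeta}{1}$. Then
\[
w(e\,a^npz)=\iota A^nM_p\,\eta\qquad(p\in\Sigma^*),
\]
which is a recurrent sequence in $n$.

\paragraph{Step 2: $f$ is tame.}
Fix $i\ge1$. Since $t_0a\to_\cE^*aat_0$, we have
$t_0^ia\to_\cE^*a^{2^i}t_0^i$, say in at most $J$ steps with $J\ge i$. By
Proposition~\ref{PropDerivations}(3),
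\[
e\,a^{n+1}t_0^ia^Nz\to^+e\,a^{n+2^i}t_0^ia^{N-1}z\qquad(n\ge J,\ N\ge1).
\]
Repeating this $N$ times and then erasing $t_0^i$, we obtain
\[
e\,a^{J+1}t_0^ia^Nz\to^*e\,a^{J+1+(2^i-1)N}t_0^iz\to^*\pi_{(2^i-1)N}.
\]
The first word is reachable from some $\pi_n$. Let $\Lambda\ge1$ bound the
operator norm of $A$. For $N\ge n_0$, (\ref{EqMonotone}) gives
\[
f\big((2^i-1)N\big)\le\iota A^{J+1}M_{t_0}^iA^N\eta=O(\Lambda^N).
\]
As $f$ is nonnegative and eventually nondecreasing,
$\limsup f(n)^{1/n}\le\Lambda^{1/(2^i-1)}$. This holds for all $i$, so $f$ is
tame. Since $f$ is unbounded, Proposition~\ref{PropParts}(1) shows that $\Pi f$
has a leading term $\kappa n^k$ with $\kappa>0$ and $k\ge1$, and that
$f(n)=O(n^k)$.

\paragraph{Step 3: the second coefficient.}
Let $p\in\Sigma^*$, and choose $i$ with $a^i\Rightarrow p\Rightarrow\eps$. For
large $n$ we have $\pi_{n+i+1}\to^*e\,a^npz\to^*\pi_{n-1}$, and so
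\[
f(n-1)\le w(e\,a^npz)\le f(n+i+1).
\]
Thus $w(e\,a^npz)=O(n^k)$. By Proposition~\ref{PropParts}(1), the polynomial part
$W_p(n)$ of this sequence also has the leading term $\kappa n^k$. Define $h(p)$ by
\[
W_p(n)=\kappa n^k+k\kappa\,h(p)\,n^{k-1}+\text{lower terms}.
\]
We have $W_{ap}(n)=W_p(n+1)$. If $p\Rightarrow q$, then
$w(e\,a^{n+1}pz)\ge w(e\,a^nqz)$ for large $n$, by
Proposition~\ref{PropDerivations}(3) and (\ref{EqMonotone}). So
$W_p(n+1)\ge W_q(n)$ for large $n$. Comparing the coefficients of $n^{k-1}$ gives
\begin{equation}\label{EqWorth}
h(ap)=h(p)+1,\qquad\qquad h(q)\le h(p)+1\quad\text{whenever }p\Rightarrow q .
\end{equation}
Let $x^{(i)}$ be the coefficient of $n^i$ in $\Pi(\iota A^n)$. Then
$x^{(k)}M_p\eta=\kappa$ for all $p\in\Sigma^*$, and $x=x^{(k-1)}/(k\kappa)$
satisfies
\begin{equation}\label{EqLinear}
h(p)=xM_p\eta\qquad(p\in\Sigma^*).
\end{equation}

Suppose that all data of the interpretation are nonnegative. Let $I$ be the set of
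indices $i$ such that $(M_p\eta)_i>0$ for some $p\in\Sigma^*$. For $i\in I$, the
sequence $(\iota A^n)_i$ is nonnegative and $O(n^k)$. Its polynomial part is
therefore eventually nonnegative, of degree at most $k$. So either $x^{(k)}_i>0$,
or $x^{(k)}_i=0$ and $x^{(k-1)}_i\ge0$. Add a large integer multiple of $x^{(k)}$
to $x$, and set the entries outside $I$ to zero. This makes $x$ nonnegative and
changes the function (\ref{EqLinear}) by a constant, which does not affect
(\ref{EqWorth}). Hence we may assume $x\ge0$ in this case. Only (\ref{EqWorth})
and (\ref{EqLinear}) are used below.

\paragraph{Step 4: an additive rate of exchange.}
Fix a monomial $\sigma$ in $X_1,\dots,X_s$, of any degree. Let $u$ be a nonempty
word of tokens. By (\ref{EqLinear}), $g(N)=h(t^\sigma u^N)$ is recurrent. By
Proposition~\ref{PropDerivations}(1) and (\ref{EqWorth}), $g(N)=O(N)$. Since
tokens can be erased, $g(N+1)\ge g(N)-1$. Proposition~\ref{PropParts}(2) provides
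a number $\lambda_\sigma(u)$ with
\[
h(t^\sigma u^N)=\lambda_\sigma(u)\,N+O(1).
\]
We claim that, for nonempty words of tokens $u$ and $v$,
\begin{equation}\label{EqAdditive}
\lambda_\sigma(uv)=\lambda_\sigma(u)+\lambda_\sigma(v).
\end{equation}
Consider
\[
E(N,N')=h(t^\sigma u^Nv^{N'})-\lambda_\sigma(u)N-\lambda_\sigma(v)N'.
\]
Any $C$ copies of a nonempty word of tokens can be exchanged for an arbitrary
token. Hence
\[
t^\sigma v^{N'+C|u|N}\Rightarrow t^\sigma u^Nv^{N'}\Rightarrow t^\sigma v^{N'},
\qquad
t^\sigma u^{N+C|v|N'}\Rightarrow t^\sigma u^Nv^{N'}\Rightarrow t^\sigma u^N .
\]
By (\ref{EqWorth}), $E$ is bounded in either argument when the other one is fixed.

By (\ref{EqLinear}), $E(N,N')$ is a finite sum $\sum_ig_i(N)\,g_i'(N')$. Take such
a sum with the fewest terms. Then the $g_i$ are linearly independent, and so are
the $g_i'$. Consequently each $g_i$ is a linear combination of finitely many
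functions $E(\cdot,N')$, and is bounded. The same holds for each $g_i'$. So $E$ is
bounded on all of $\N^2$. Finally,
$t^\sigma(uv)^N\Leftrightarrow t^\sigma u^Nv^N$, so the values of $h$ on these two
words differ by at most $1$. This proves (\ref{EqAdditive}).

\paragraph{Step 5: the solution.}
Define a linear form $\ell$ on $\R[X_1,\dots,X_s]$ by
$\ell(\sigma)=\lambda_\sigma(a)$. By (\ref{EqWorth}), $\ell(1)=1$. Let
$\tau\in\cM$ not contain $X_0$. Proposition~\ref{PropDerivations}(2) and the
commutation of scalers give
$t^\sigma a_\tau^N\Leftrightarrow t^{\sigma\tau}a^N$, so
$\lambda_\sigma(a_\tau)=\ell(\sigma\tau)$. If $P\ge Q$ is in $\Phi$, then
$t^\sigma\langle P\rangle^N\Rightarrow t^\sigma\langle Q\rangle^N$. With
(\ref{EqWorth}) and (\ref{EqAdditive}) we obtain
\[
\ell(\sigma P)=\lambda_\sigma(\langle P\rangle)\ge
\lambda_\sigma(\langle Q\rangle)=\ell(\sigma Q).
\]
Let $y$ be the coefficient of $N$ in $\Pi(A^N\eta)$. By (\ref{EqLinear}) and
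Proposition~\ref{PropParts}(2),
\[
\ell(X_1^{m_1}\cdots X_s^{m_s})=x\,M_{t_1}^{m_1}\cdots M_{t_s}^{m_s}\,y .
\]

In the nonnegative case, let $i$ be an index with $(xM_{t^\sigma})_i>0$ for some
$\sigma$. Then $(A^N\eta)_i$ is nonnegative and $O(N)$, so $y_i\ge0$ by
Proposition~\ref{PropParts}(1). The other entries of $y$ do not affect $\ell$, and
we set them to zero. If the data of the interpretation lie in a field $K$, then so
do $x$ and $y$. Proposition~\ref{PropPoint}, with $A_i=M_{t_i}$ and
$\Psi=\{P-Q\mid P\ge Q\text{ in }\Phi\}$, now gives the theorem.\qed

\begin{remark}[Dependency pairs]\label{RemDP}
Every rule of $\cR_\Phi$ is used in every $G(n)$. To see this, apply
Proposition~\ref{PropDerivations}(3) to a single exchange which takes place behind
a given letter of $\Sigma$, with a large number of tokens next to $e$. Hence
Theorem~\ref{ThLower} applies to any monotone interpretation which orients all
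rules weakly and at least one strictly.

It also applies to proofs which use dependency pairs, the dependency graph, usable
rules and matrix interpretations \cite{AG00,EWZ08}. The pair
$e^\sharp a\to e^\sharp d$ lies on a cycle of the graph, and all of (R2)--(R5) are
usable for it. So some interpretation has to orient this pair and these rules
weakly, and one of them strictly. It must be monotone if it is used to remove a
rule. In words reachable from $\pi_n$, the letter $e$ occurs only at the root.
Reading $e^\sharp$ as $e$, we see that this interpretation makes progress.
\end{remark}

\section{Coefficient domains revisited}\label{SecDomains}

\subsection{Comparing arbitrary domains}

\begin{theorem}[Universality]\label{ThUniversal}
Let $\Phi$ be a bounded constraint system and $T$ a domain. Then $\cR_\Phi$ has a
matrix ranking over $T$ if and only if $\Phi$ has a solution in $\cl T$.
\end{theorem}

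\begin{proof}
A solution in $\cl T$ gives a standard proof over $\cl T$ by
Theorem~\ref{ThUpper}, and hence a ranking over $T$ by
Proposition~\ref{PropSimulation}. The converse is Theorem~\ref{ThLower}(2),
because the extended matrices have entries in $T$.
\end{proof}

\begin{theorem}[Classification]\label{ThClassification}
For any domains $S$ and $T$, the following are equivalent.
\begin{enumerate}
\item Every TRS with a standard proof over $S$ has a matrix ranking over $T$ of
length one, with $\zeta=0$ and a valuation over the field generated by $T$.
\item Every SRS with a standard proof of dimension $8$ over $S$ has a matrix
ranking over $T$.
\item Every constraint system with a solution in $S$ has a solution in $\cl T$.
\end{enumerate}
If $S$ consists of algebraic numbers, they are also equivalent to
$S\subseteq\cl T$.
\end{theorem}

\begin{proof}
Clearly (1) implies (2). Assume (2). By Remark~\ref{RemBounded}, it suffices to
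prove (3) for bounded systems, and for these it follows from
Theorems~\ref{ThUpper} and~\ref{ThUniversal}. Assume (3). For a given TRS and
dimension, the conditions on a standard proof form a constraint system in its
entries. So a standard proof over $S$ yields one over $\cl T$, and
Proposition~\ref{PropSimulation} gives (1).

The inclusion $S\subseteq\cl T$ implies (3). Conversely, each nonnegative
algebraic number is the only solution of a constraint system, given by its minimal
polynomial and an isolating interval with rational endpoints.
\end{proof}

Thus, for a positive algebraic number $\gamma$, all standard proofs over
$\N[\gamma]$ can be replaced by rankings over $\N$ exactly when a positive integer
power of $\gamma$ is a Perron number. This holds for $\varphi$ and $\sqrt2$. It
fails for every rational number which is not an integer.

Negative entries do not remove the following obstructions.

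\begin{corollary}\label{CorSigned}\leavevmode
\begin{enumerate}
\item Some SRS has a standard proof of dimension $8$ over $\N[1/\varphi]$, but no
signed matrix ranking in which all entries, including those of $\zeta$ and $\rho$,
are rational.
\item For every finitely generated subring $D\subseteq\R$, some SRS has a standard
proof of dimension $8$ over $\Q_{\ge0}$, but no signed matrix ranking whose
matrices and constant vectors have entries in $D$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Use the system of Example~\ref{ExSystem}. Its only solution $1/\varphi$ has
the conjugate $-\varphi$, so Theorems~\ref{ThUpper} and~\ref{ThLower}(3) apply.

(2) The quotient of $D$ by a maximal ideal is a finite field. If $p$ is its
characteristic, then $1\notin pD$. Hence $1/p$ is not integral over $D$, and it is
not an eigenvalue of a matrix over $D$. Apply Theorems~\ref{ThUpper}
and~\ref{ThLower}(1) to the system $pX_1=1$ with $B=p$.
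\end{proof}

\subsection{Comparing rings and fields}

Rings such as $\Z$, $\Z[1/q]$ and the subfields of $\R$ are integrally closed in
their fields of fractions. For them, spectral radii can be removed from the
statement, and the two notions of proof agree on our systems. Given a bounded
system $\Phi$ with bound $B$, let $\Phi^*$ be obtained by adding new variables
$X_i'$, the equations $X_i+X_i'=B+1$, and the bounds with $B+1$ for all variables.

\begin{theorem}\label{ThRings}
Let $\Phi$ be bounded and let $D\subseteq\R$ be an integrally closed subring. The
following are equivalent.
\begin{enumerate}
\item $\Phi$ has a solution in $D$.
\item $\cR_{\Phi^*}$ has a standard proof of dimension $8$ over $D_{\ge0}$.
\item $\cR_{\Phi^*}$ has a matrix ranking over $D_{\ge0}$.
\end{enumerate}
\end{theorem}

\begin{proof}
A solution of $\Phi$ in $D$ extends to one of $\Phi^*$ in $D_{\ge0}$, so (1)
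implies (2) by Theorem~\ref{ThUpper}. Clearly (2) implies (3). Under (3),
Theorem~\ref{ThUniversal} gives a solution $\beta$ of $\Phi$ such that all
$\beta_i$ and $B+1-\beta_i$ lie in $\cl{D_{\ge0}}$. By
Proposition~\ref{PropRing}, all $\beta_i$ lie in $D$.
\end{proof}

\begin{corollary}\label{CorRings}
Let $D$ and $D'$ be integrally closed rings of real algebraic numbers with
$D\not\subseteq D'$. Then some SRS has a standard proof of dimension $8$ over
$D_{\ge0}$ and no matrix ranking over $D'_{\ge0}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{ThRings} to a bounded system whose only solution is a positive
element of $D\setminus D'$.
\end{proof}

For example, each inclusion in
\[
\N\subset\N[\tfrac12]\subset\N[\tfrac16]\subset\dots\subset\Q_{\ge0}
\subset\Q(\sqrt2)_{\ge0}\subset\Q(\sqrt2,\sqrt3)_{\ge0}\subset\cdots
\]
adds proving power. In particular, the hierarchy of \cite{GW09} is strict from
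natural to rational to algebraic weights, even if neither the dimension nor the
number of steps is bounded.

Diophantine problems have been used to show that termination by linear
interpretations over $\N$ is undecidable \cite{MMT24}. In our setting they show
that one cannot recognize when irrational coefficients are needed. We use the
following result from a recent preprint of Bhargava and Burungale
\cite[Corollary~1.2(5)]{BB26}: the existence of a rational point on a smooth
projective geometrically integral variety over $\Q$ is undecidable. Nothing else
in this paper depends on it.

\begin{corollary}\label{CorUndecidable}
Given an SRS and a standard proof for it of dimension $8$ over the nonnegative
algebraic numbers, it is undecidable whether the SRS has a standard proof over
$\Q_{\ge0}$. The same holds if we ask for such a proof of dimension $8$, or for a
matrix ranking over $\Q_{\ge0}$.
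\end{corollary}

\begin{proof}
Let a projective variety be given by homogeneous integer equations in coordinates
$x_i$. For each $j$, substitute $x_j=1$ and $x_i=X_i-2$ for $i\ne j$. Move
negative terms to the other side and add the bounds with $B=3$. Call the result
$\Phi_j$. A projective point can be divided by a coordinate of largest modulus, so
the variety has a rational point if and only if some $\Phi_j$ has a rational
solution.

By Tarski's decision procedure, we can discard those $\Phi_j$ which have no real
solution and compute an algebraic solution for each of the others.
Theorem~\ref{ThUpper} then supplies a standard proof for $\cR_{\Phi_j^*}$. By
Theorem~\ref{ThRings}, each of the three questions about this SRS is equivalent to
the solvability of $\Phi_j$ in $\Q$.
\end{proof}

\subsection{Trading size of entries for dimension}

Proposition~\ref{PropSmall} lowers the entries from $N$ to $b$ and multiplies the
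dimension by $\lceil N/b\rceil$. Up to a constant factor, no transformation can do
better.

\begin{corollary}\label{CorTradeoff}
For every integer $N\ge2$ there is an SRS with a matrix ranking over $\N$ whose
dimensions are at most $2$ and whose entries are at most $N$, and which has the
following property. For an integer $b\ge1$, let $n_b$ be the least $n$ such that
the SRS has a matrix ranking over $\N$ with all dimensions at most $n$ and all
matrix and constant vector entries at most $b$. Then
\[
N/b\le n_b\le2\lceil N/b\rceil .
\]
\end{corollary}

\begin{proof}
Let $\Phi$ be $X_1=N$ with $B=N$, and consider $\cR_\Phi$. By
Theorem~\ref{ThLower}(1), every ranking has an extended matrix with the eigenvalue
$N$. As $N\ne1$, this is an eigenvalue of the upper left block $F$. The row sums
of $F$ are at most $nb$, so $N\le nb$.

For the other claims we remove the rules in four rounds. In the first two, each
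$x\in\Sigma\cup\{z\}$ acts by $(U,V)\mapsto(U,\alpha_x(V))$, with $\alpha_x$ as
in (\ref{EqAffine}). Letters for which nothing is specified act as the identity.
\begin{enumerate}
\item $[e](U,V)=(U+V,0)$ removes (R1).
\item $[d](U,V)=(U+V+1,V)$ removes (R2) and (R3).
\item $[c](U)=U+1$ removes (R5).
\item $[c](U)=2U$, with $[x](U)=U+1$ for $x\in\Sigma$, removes (R4).
\end{enumerate}
Since $\deg\Phi=1$, all entries are at most $N$. Proposition~\ref{PropSmall} gives
the upper bound on $n_b$.
\end{proof}

\section{Conclusions}\label{SecConclusions}

We have determined when bigger matrices can compensate for a smaller domain of
coefficients, if valuations and lexicographic combinations are allowed. An
algebraic coefficient can always be replaced by matrices over $T$ exactly when it
is the spectral radius of such a matrix. For arbitrary domains, the criterion is
that solvable constraint systems remain solvable in the spectral closure
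(Theorem~\ref{ThClassification}). Both facts come from string rewriting systems
whose matrix rankings must contain a solution of a prescribed bounded constraint
system (Theorem~\ref{ThLower}).

This addresses the two topics left for future work in \cite{Luc10}. Replacements
like that of Example~\ref{ExLucas} can succeed for particular systems, but no
representation of a non-integral rational by natural matrices succeeds for all of
them. And in the worst case, the dimension of a natural matrix ranking grows in
inverse proportion to the bound on its entries (Corollary~\ref{CorTradeoff}).

Proposition~\ref{PropSimulation} produces a matrix ranking, which need not be a
standard proof. Between integrally closed rings of real algebraic numbers this
makes no difference to the classification (Corollary~\ref{CorRings}). For other
domains, such as $\N[\gamma]$ with $\gamma$ a Perron number, we leave open when
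the entrywise ordering can be kept. We also do not know the least dimension which
can replace $8$ in Theorem~\ref{ThClassification}.

\begin{thebibliography}{99}

\bibitem{ALN09}
B.~Alarc\'on, S.~Lucas, and R.~Navarro-Marset.
Proving termination with matrix interpretations over the reals.
In \emph{Proc.\ WST 2009}, 2009.

\bibitem{AG00}
T.~Arts and J.~Giesl.
Termination of term rewriting using dependency pairs.
\emph{Theoretical Computer Science}, 236:133--178, 2000.

\bibitem{BR11}
J.~Berstel and C.~Reutenauer.
\emph{Noncommutative Rational Series with Applications}.
Cambridge University Press, 2011.

\bibitem{BB26}
M.~Bhargava and A.~Burungale.
A Diophantine definition of $\Z$ in $\Q$.
arXiv:2611.16130, 2026.

\bibitem{EWZ08}
J.~Endrullis, J.~Waldmann, and H.~Zantema.
Matrix interpretations for proving termination of term rewriting.
\emph{Journal of Automated Reasoning}, 40:195--220, 2008.

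\bibitem{GW09}
A.~Gebhardt and J.~Waldmann.
Weighted automata define a hierarchy of terminating string rewriting systems.
\emph{Acta Cybernetica}, 19(2):295--312, 2009.

\bibitem{HW06}
D.~Hofbauer and J.~Waldmann.
Termination of string rewriting with matrix interpretations.
In \emph{Proc.\ RTA 2006}, LNCS 4098, 2006.

\bibitem{Lin84}
D.~Lind.
The entropies of topological Markov shifts and a related class of algebraic
integers.
\emph{Ergodic Theory and Dynamical Systems}, 4:283--300, 1984.

\bibitem{Luc06}
S.~Lucas.
On the relative power of polynomials with real, rational, and integer coefficients
in proofs of termination of rewriting.
\emph{Applicable Algebra in Engineering, Communication and Computing},
17(1):49--73, 2006.

\bibitem{Luc10}
S.~Lucas.
From matrix interpretations over the rationals to matrix interpretations over the
naturals.
arXiv:1007.0143, 2010.

\bibitem{Mey00}
C.~D. Meyer.
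\emph{Matrix Analysis and Applied Linear Algebra}.
SIAM, 2000.

\bibitem{MMT24}
F.~Mitterwallner, A.~Middeldorp, and R.~Thiemann.
Linear termination is undecidable.
In \emph{Proc.\ LICS 2024}, 2024.

\bibitem{NM12}
F.~Neurauter and A.~Middeldorp.
On the domain and dimension hierarchy of matrix interpretations.
In \emph{Proc.\ LPAR-18}, LNCS 7180, 2012.

\bibitem{NM14}
F.~Neurauter and A.~Middeldorp.
Polynomial interpretations over the natural, rational and real numbers revisited.
\emph{Logical Methods in Computer Science}, 10(3:22):1--28, 2014.

\bibitem{YAH23}
E.~Yolcu, S.~Aaronson, and M.~J.~H. Heule.
An automated approach to the Collatz conjecture.
\emph{Journal of Automated Reasoning}, 67, 2023.

\end{thebibliography}

\end{document}
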